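\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem,xspace}

\newcommand{\TruVar}{\textsc{TruVaR}\xspace}
\newcommand{\TruVarImp}{\textsc{TruVaRImp}\xspace}
\newcommand{\cand}{\tilde{\Lambda}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\db}{\overline{\delta}}
\newcommand{\Ub}{\overline{U}}
\newcommand{\Mb}{\overline{M}}
\newcommand{\erel}{\varepsilon_{\mathrm{rel}}}
\newcommand{\eabs}{\varepsilon_{\mathrm{abs}}}

\begin{document}

\title{One Design per Epoch: A Short Convergence Proof for TruVaRImp}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One Design per Epoch}
\institute{}
\maketitle

\begin{abstract}
\TruVarImp is an active learning algorithm that finds the configurations whose objective value is close to an unknown optimum.
Its convergence theorem bounds the evaluation cost of reaching a given accuracy.
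The existing proof passes through a sequence of submodular covering problems and imports the key estimates for them.
We give a short, self-contained proof with the same constants.
It compares all evaluations of an epoch with one fixed design, one candidate at a time, so that their costs telescope.
Only subadditivity of the variance reduction is used.
The guarantee therefore extends to arbitrary kernels, at the price of a factor that depends on the noise level.

\keywords{Level-set Estimation \and Gaussian Processes \and Greedy Algorithms \and Rashomon Sets}
\end{abstract}

\section{Introduction}

A \emph{CASHomon set} \cite{ewald} collects the nearly optimal models from a search space that spans several model classes and their hyperparameters.
Finding its members is a \emph{level set estimation} (LSE) problem whose threshold depends on the unknown minimum.
Ewald et al.~\cite{ewald} solve it with \TruVarImp, an algorithm based on a \emph{Gaussian process} (GP).
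Their Theorem~1 says that each epoch of the algorithm costs about as much as the cheapest design that resolves the remaining hard candidates, up to a logarithmic factor.

The proof in \cite{ewald} sets up a submodular covering problem in every iteration.
It then imports three facts: submodularity of the truncated objective \cite{truvar}, a lemma on budgeted submodular maximization \cite{krause}, and an argument that links the covering problems of successive iterations \cite{truvar}.
The theorem can be proved without this apparatus. Our contributions are:
\begin{enumerate}[leftmargin=*,label=\textbf{(\arabic*)},nosep]
\item We replace the covering problems and all three imported facts by a scalar inequality, applied to one design per epoch (Lemma~\ref{lem:price}).
\item We read off both the correctness of the labels and the location of the undecided candidates from one pair of intervals (Lemma~\ref{lem:bracket}). Looking at the first iteration that overspends then gives the cost bound and the validity of the confidence bounds together (Section~\ref{sec:theorem}).
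\item We deduce a guarantee that needs no submodularity (Section~\ref{sec:notes}).
\end{enumerate}
Our statement spells out two conventions that the original proof uses tacitly.
Appendix~\ref{app:examples} shows that the theorem is false without either of them.

\section{Related Work}

Two lines of research are relevant: (i) confidence-based LSE, and (ii) guarantees for greedy selection.

\paragraph{Level set estimation.}
Gotovos et al.~\cite{gotovos} classify points using the GP confidence bounds of Srinivas et al.~\cite{srinivas}, and enclose an implicit threshold between an optimistic and a pessimistic estimate.
Bogunovic et al.~\cite{truvar} introduce epochs and truncated variance reduction in \TruVar.
Ewald et al.~\cite{ewald} combine these methods.
Their adaptation of the \TruVar analysis is the closest earlier work, and the only proof of the theorem that we know of.
We retain from \cite{truvar,ewald} the excess variance as the measure of progress, along with its bounds at the start and end of an epoch.
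Guarantees for other algorithms are given by Mason et al.~\cite{mason} for implicit LSE and by Takeno~\cite{takeno} for lookahead variance reduction.

\paragraph{Greedy selection.}
Averaging over an optimal solution is the classical way to analyze greedy covering \cite{chvatal,wolsey}, and Lemma~\ref{lem:price} is an instance of it.
That greedy analyses only need to compare a joint gain with a sum of single gains is the idea behind the submodularity ratio of Das and Kempe~\cite{das}.
GP variance reduction is not submodular in general \cite{robust}.
The constant we use for that case is known from bounds on the submodularity ratio in Bayesian experimental design \cite{harshaw,mussmann}.
We claim none of these ideas as new.
Our simplification comes from applying them to each candidate separately, with a design that does not depend on the run.

\section{Formalization of the Problem and the Algorithm}

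Let $\cand$ be a finite candidate set, and let $c:\cand\to\mathbb{R}$ be drawn from a centered GP whose kernel satisfies $k(\lambda,\lambda)\le1$.
Evaluating $\lambda$ returns $c(\lambda)$ plus independent $\mathcal{N}(0,\nu(\lambda))$ noise and costs $\cost(\lambda)>0$.
The extreme costs are $\cost_{\min}$ and $\cost_{\max}$.
Given $\erel,\eabs\ge0$, put
\[
p:=1+\erel,\qquad c_{\min}:=\min_{\lambda\in\cand}c(\lambda),\qquad h:=p\,c_{\min}+\eabs .
\]

\begin{definition}
A partition $(L,H,U)$ of $\cand$ is \emph{$\epsilon$-accurate} if $c\le h$ on $L$, $c>h$ on $H$, and $|c-h|\le\epsilon/2$ on $U$.
\end{definition}

\subsection{Background on Variance Reduction}

We write $\mu_t$ and $\sigma_t^2$ for the posterior mean and variance after evaluating $\lambda_1,\dots,\lambda_t$, and $K_t:=\sum_{s\le t}\cost(\lambda_s)$ for the cumulative cost.
A \emph{design} $S$ is a finite multiset of candidates.
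Sums over $S$, including $\cost(S)$, count multiplicities.
Let $\sigma_{t|S}^2$ be the posterior variance after also evaluating $S$.
It does not depend on the observed values, and further evaluations never increase it.

The \emph{variance reduction} at $\lambda$ is $\psi_{t,\lambda}(S):=\sigma_t^2(\lambda)-\sigma_{t|S}^2(\lambda)$.
In \cite{ewald} it is assumed to be submodular for every history and every $\lambda$: the gain from adding a point to $S$ does not increase as $S$ grows.
Adding the points of $S$ one at a time then gives
\begin{equation}\label{eq:sub}
\psi_{t,\lambda}(S)\le\sum_{x\in S}\psi_{t,\lambda}(\{x\}).
\end{equation}
This is the only consequence of submodularity that we use.

\subsection{The TruVaRImp Algorithm}

The parameters $\db>0$, $r\in(0,1)$, $\eta_{(1)}>0$ and $\beta_{(1)},\beta_{(2)},\ldots>0$ are fixed in advance, and $\eta_{(i)}:=r^{i-1}\eta_{(1)}$ for $i\ge1$.
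The algorithm maintains a partition $(L_t,H_t,U_t)$ into low, high and undecided candidates, and a set $M_t$ of possible minimizers.
It starts in epoch $1$ with $U_0=M_0=\cand$.
With $z_+:=\max\{z,0\}$, the \emph{excess variance} for epoch $i$ is
\begin{equation}\label{eq:phi}
\Phi_t(S):=\sum_{\lambda\in U_t}\bigl(\beta_{(i)}\sigma_{t|S}^2(\lambda)-\eta_{(i)}^2\bigr)_+
+\sum_{\lambda\in M_t}\bigl(p^2\beta_{(i)}\sigma_{t|S}^2(\lambda)-\eta_{(i)}^2\bigr)_+ ,
\end{equation}
and $\Phi_t:=\Phi_t(\emptyset)$.
We suppress the index $i$, as we never compare these quantities across epochs.
Iteration $t$ \emph{belongs} to the epoch $i=i_t$ in which it starts, and has four steps.
\begin{enumerate}[leftmargin=*,label=\textbf{\arabic*.}]
\item Evaluate a maximizer $\lambda_t\in\cand$ of $g_t(x)/\cost(x)$, where $g_t(x):=\Phi_{t-1}-\Phi_{t-1}(\{x\})$.
\item Set $l_t:=\mu_t-\beta_{(i)}^{1/2}\sigma_t$ and $u_t:=\mu_t+\beta_{(i)}^{1/2}\sigma_t$. Let $a_t:=\min_{M_{t-1}}l_t$ and $b_t:=\min_{M_{t-1}}u_t$.
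\item Move each $\lambda\in U_{t-1}$ to $L_t$ if $u_t(\lambda)\le p\,a_t+\eabs$, and to $H_t$ if $l_t(\lambda)>p\,b_t+\eabs$. Earlier labels are kept. Set $M_t:=\{\lambda\in M_{t-1}:l_t(\lambda)\le b_t\}$.
\item While $\beta_{(i)}^{1/2}\sigma_t\le(1+\db)\eta_{(i)}$ on $U_t$ and $p\,\beta_{(i)}^{1/2}\sigma_t\le(1+\db)\eta_{(i)}$ on $M_t$, \emph{end} epoch $i$ and increase $i$ by one.
\end{enumerate}
The sets $U_t$ and $M_t$ only shrink.
Since $a_t\le b_t$, a point attaining $a_t$ stays in $M_t$.
If Step~4 never stops, as can happen without noise, all remaining epochs end and iteration $t$ is the last.

\paragraph{Skipped epochs.}
The proof in \cite{ewald} treats the confidence bounds at the end of epoch $j$ as computed with $\beta_{(j)}$, although Step~4 can end several epochs at once.
We need only the following weaker convention:
\begin{equation}\label{eq:C1}
\text{if epoch $j$ ends in iteration $t$, then }\beta_{(i_t)}\le\beta_{(j)}.\tag{C1}
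\end{equation}
It holds on every run if $\beta_{(i)}$ is non-decreasing.
For arbitrary $\beta_{(i)}$, it holds on every run that skips no epoch.

\section{Analysis}

\subsection{Setup and Definitions}

The \emph{hard sets} of \cite{ewald} are $\Ub_{(0)}:=\Mb_{(0)}:=\cand$ and, for $i\ge1$,
\begin{align*}
\Ub_{(i)}&:=\{\lambda:|c(\lambda)-h|\le4(1+\db)\eta_{(i)}\},\\
\Mb_{(i)}&:=\{\lambda:c(\lambda)-c_{\min}\le4(1+\db)\eta_{(i)}/p\}.
\end{align*}
For each epoch $i$, fix a cheapest design $S_i$ with
\begin{equation}\label{eq:design}
\beta_{(i)}\sigma_{0|S_i}^2\le\eta_{(i)}^2\ \text{ on }\Ub_{(i-1)},
\qquad
p^2\beta_{(i)}\sigma_{0|S_i}^2\le\eta_{(i)}^2\ \text{ on }\Mb_{(i-1)}.
\end{equation}
It exists because costs are positive and repeated evaluation drives every variance to zero.
Its cost $C_i^*:=\cost(S_i)$ is the quantity denoted in \cite{ewald} by
\[
C^*\Bigl(\eta_{(i)}/\beta_{(i)}^{1/2},\ \eta_{(i)}/(p\,\beta_{(i)}^{1/2});\ \Ub_{(i-1)},\Mb_{(i-1)}\Bigr).
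\]

\begin{lemma}\label{lem:price}
Assume \eqref{eq:sub}. Let iteration $t$ belong to epoch $i$, with $U_{t-1}\subseteq\Ub_{(i-1)}$, $M_{t-1}\subseteq\Mb_{(i-1)}$ and $\Phi_t>0$. Then
\[
\cost(\lambda_t)\le C_i^*\log(\Phi_{t-1}/\Phi_t).
\]
\end{lemma}

\begin{proof}
Take one summand $e=(\alpha\sigma_{t-1}^2(\lambda)-\eta_{(i)}^2)_+$ of $\Phi_{t-1}$, where $\alpha$ is $\beta_{(i)}$ or $p^2\beta_{(i)}$.
Evaluating $x$ would lower it by $\min\{e,d_x\}$, where $d_x:=\alpha\psi_{t-1,\lambda}(\{x\})\ge0$.
By \eqref{eq:design}, $\alpha\sigma_{t-1|S_i}^2(\lambda)\le\alpha\sigma_{0|S_i}^2(\lambda)\le\eta_{(i)}^2$, so
$e\le\alpha\psi_{t-1,\lambda}(S_i)\le\sum_{x\in S_i}d_x$.
Hence
\begin{equation}\label{eq:scalar}
e\le\sum_{x\in S_i}\min\{e,d_x\},
\end{equation}
since either one of the minima equals $e$, or each equals $d_x$.
Add \eqref{eq:scalar} over all summands and use the choice of $\lambda_t$:
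\[
\Phi_{t-1}\le\sum_{x\in S_i}g_t(x)\le C_i^*\,\frac{g_t(\lambda_t)}{\cost(\lambda_t)}.
\]
Step~3 only deletes non-negative summands, so $0\le g_t(\lambda_t)\le\Phi_{t-1}-\Phi_t$.
Thus $\cost(\lambda_t)\le C_i^*(1-\Phi_t/\Phi_{t-1})\le C_i^*\log(\Phi_{t-1}/\Phi_t)$.\qed
\end{proof}

Call iteration $t$ \emph{valid} if $l_t\le c\le u_t$ on $\cand$.

\begin{lemma}\label{lem:bracket}
Let iterations $1,\dots,t$ be valid. Then $c\le h$ on $L_t$ and $c>h$ on $H_t$.
If epoch $j$ ends in iteration $t$ and \eqref{eq:C1} holds, then also $U_t\subseteq\Ub_{(j)}$ and $M_t\subseteq\Mb_{(j)}$.
\end{lemma}

\begin{proof}
For all $s\le t$, a minimizer $\lambda^*$ of $c$ has $l_s(\lambda^*)\le c_{\min}\le b_s$, so it remains in $M_s$.
Therefore $a_s\le c_{\min}\le b_s$, and every $\lambda$ satisfies
\begin{align}
c(\lambda)-h&\in[\,l_s(\lambda)-p\,b_s-\eabs,\ u_s(\lambda)-p\,a_s-\eabs\,],\label{eq:intU}\\
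c(\lambda)-c_{\min}&\in[\,l_s(\lambda)-b_s,\ u_s(\lambda)-a_s\,].\label{eq:intM}
\end{align}
Step~3 labels $\lambda$ low or high precisely when interval \eqref{eq:intU} lies in $(-\infty,0]$ or $(0,\infty)$, respectively.
So the labels are correct.

Now let $s=t$ and $w:=(1+\db)\eta_{(j)}$.
By Step~4 and \eqref{eq:C1}, $u_t-l_t$ is at most $2w$ on $U_t$ and at most $2w/p$ on $M_t$.
At a point attaining $a_t$, this gives $b_t-a_t\le2w/p$.
For $\lambda\in U_t$, interval \eqref{eq:intU} thus has length at most $4w$, and it contains $0$.
For $\lambda\in M_t$, interval \eqref{eq:intM} has length at most $4w/p$, and its left end is at most $0$.
Both inclusions follow.\qed
\end{proof}

\subsection{Convergence Theorem}\label{sec:theorem}

The theorem assigns a budget $C_{(i)}$ to each epoch.
The second convention is that a budget pays for at least one evaluation:
\begin{equation}\label{eq:C2}
C_{(i)}\ge\cost_{\max}\quad\text{for all }i.\tag{C2}
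\end{equation}
This follows from \eqref{eq:budget} below if the logarithm there is non-negative, as the proof in \cite{ewald} presumes.
It also follows whenever $\db\le1$: a negative logarithm then forces $p^2\beta_{(i)}<\eta_{(i)}^2$, so that $C_i^*=0$.
The symbol $\eta_{(0)}$ is left undefined in \cite{ewald}.
We set $\eta_{(0)}:=\infty$, which agrees with the proof given there.

\begin{theorem}[Ewald et al.~\cite{ewald}]\label{thm:main}
Let $k(\lambda,\lambda)\le1$ on $\cand$, let the variance reduction be submodular or merely satisfy \eqref{eq:sub}, and let $\delta\in(0,1)$.
With probability at least $1-\delta$, the following implication holds.
If \eqref{eq:C1} and \eqref{eq:C2} are met and, for all $i\ge1$,
\begin{align}
C_{(i)}&\ge C_i^*\log\Biggl(\beta_{(i)}\frac{|\Ub_{(i-1)}|+p^2|\Mb_{(i-1)}|}{\db^2\eta_{(i)}^2}\Biggr)+\cost_{\max},\label{eq:budget}\\
\beta_{(i)}&\ge2\log\frac{|\cand|\bigl(\sum_{i'\le i}C_{(i')}\bigr)^2\pi^2}{6\delta\cost_{\min}^2},\label{eq:beta}
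\end{align}
then for every $\epsilon>0$ there is an iteration $T$ with
\[
K_T\le C_\epsilon:=\sum_{i\ge1:\ 8(1+\db)\eta_{(i-1)}>\epsilon}C_{(i)}
\]
such that $(L_t,H_t,U_t)$ is $\epsilon$-accurate for all $t\ge T$.
In particular, the output is $\epsilon$-accurate when the cumulative cost reaches $C_\epsilon$.
\end{theorem}

\begin{proof}
We start with the union bound of \cite{srinivas}.
Let $z_t>0$ be given by $z_t^2=2\log(|\cand|t^2\pi^2/(6\delta))$.
Conditionally on the first $t$ observations, $c(\lambda)$ has law $\mathcal{N}(\mu_t(\lambda),\sigma_t^2(\lambda))$.
So $|c(\lambda)-\mu_t(\lambda)|>z_t\sigma_t(\lambda)$ has probability at most $\exp(-z_t^2/2)=6\delta/(|\cand|t^2\pi^2)$.
These bounds sum to $\delta$ over all $\lambda$ and $t$.
From now on, suppose that no such deviation occurs.

Put $B_i:=\sum_{i'\le i}C_{(i')}$, and call iteration $t$ \emph{within budget} if $K_t\le B_{i_t}$.
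Such an iteration has $t\le B_{i_t}/\cost_{\min}$, hence $\beta_{(i_t)}\ge z_t^2$ by \eqref{eq:beta}, and so it is valid.

We claim that all iterations are within budget.
Otherwise, let $t$ be the first that is not, and let $i:=i_t$.
Let $\tau<t$ be the iteration in which epoch $i-1$ ended, with $\tau:=0$ if $i=1$.
All iterations before $t$ are within budget and valid.
Thus $K_\tau\le B_{i-1}$, and $U_\tau\subseteq\Ub_{(i-1)}$ and $M_\tau\subseteq\Mb_{(i-1)}$ by Lemma~\ref{lem:bracket} (trivially so if $i=1$).
We show that
\begin{equation}\label{eq:epoch}
K_{t-1}-K_\tau\le C_{(i)}-\cost_{\max}.
\end{equation}
If $t-1=\tau$, this is \eqref{eq:C2}.
If not, the test in Step~4 failed for epoch $i$ in each iteration $s$ with $\tau<s<t$, so
\[
\Phi_s>\bigl((1+\db)^2-1\bigr)\eta_{(i)}^2>\db^2\eta_{(i)}^2 .
\]
As variances are at most $1$, we also have $\Phi_\tau\le\beta_{(i)}(|\Ub_{(i-1)}|+p^2|\Mb_{(i-1)}|)$.
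Summing Lemma~\ref{lem:price} over these $s$ gives $K_{t-1}-K_\tau\le C_i^*\log(\Phi_\tau/\Phi_{t-1})$, and \eqref{eq:epoch} follows from \eqref{eq:budget}.
But then $K_t\le K_\tau+C_{(i)}\le B_i$, a contradiction.

So every iteration is within budget and valid.
Let $j\ge1$ be minimal with $8(1+\db)\eta_{(j)}\le\epsilon$, so that $C_\epsilon=B_j$.
At most $B_j/\cost_{\min}$ iterations belong to epochs $1,\dots,j$.
The last of them, $T$, ends epoch $j$ and has $K_T\le B_j$.
By Lemma~\ref{lem:bracket}, all labels are correct, and for $t\ge T$ we have $U_t\subseteq U_T\subseteq\Ub_{(j)}$.
On this set, $|c-h|\le4(1+\db)\eta_{(j)}\le\epsilon/2$.\qed
\end{proof}

\subsection{Application Notes}\label{sec:notes}

Submodularity entered only through \eqref{eq:sub}.
With noisy observations, that inequality holds for every kernel up to a constant.

\begin{corollary}\label{cor:any}
Suppose $\nu>0$ on $\cand$, and let $\kappa:=1+\max_\lambda k(\lambda,\lambda)/\nu(\lambda)$.
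If $C_i^*$ is replaced by $\kappa C_i^*$ in \eqref{eq:budget}, then Theorem~\ref{thm:main} holds with no assumption on the variance reduction.
\end{corollary}

\begin{proof}
Let $k_t$ be the posterior covariance.
For a design $S$, put $q:=(k_t(x,\lambda))_{x\in S}$, $Q:=(k_t(x,x'))_{x,x'\in S}$ and $N:=\operatorname{diag}(\nu(x))_{x\in S}$.
Since $Q$ is positive semidefinite,
\begin{align*}
\psi_{t,\lambda}(S)=q^\top(Q+N)^{-1}q\le\sum_{x\in S}\frac{q_x^2}{\nu(x)}
&\le\kappa\sum_{x\in S}\frac{q_x^2}{\sigma_t^2(x)+\nu(x)}\\
&=\kappa\sum_{x\in S}\psi_{t,\lambda}(\{x\}).
\end{align*}
As $\kappa\ge1$, the same two cases as before prove \eqref{eq:scalar} with a factor $\kappa$ on the right.
Lemma~\ref{lem:price} follows with $\kappa C_i^*$, and the rest of the proof is unchanged.\qed
\end{proof}

\section{Discussion, Limitations and Future Work}

The proof rests on the fact that a design which suffices under the prior still suffices after more observations and on fewer candidates.
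One design can therefore serve a whole epoch, and no covering problems have to be posed or linked.
The order of the argument also helps.
In \cite{ewald}, the number of iterations is bounded on the confidence event, and this bound is then used to estimate the probability of the same event.
Our event refers to neither epochs nor budgets, which avoids this circularity and allows the budgets to depend on $c$.

Like the original, our analysis needs a fixed and correctly specified GP, a positive slack $\db$, and shrinking sets $U_t$ and $M_t$.
It does not cover the variant used in the experiments of \cite{ewald}, which refits the kernel and readmits candidates.
The factor $\kappa$ in Corollary~\ref{cor:any} grows as the noise vanishes, and we have not determined whether this dependence is optimal.

\appendix
\section{Illustrative Examples}\label{app:examples}

We show that neither convention can be dropped.
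In both examples, the candidates have independent $\mathcal{N}(0,1)$ values, all costs and noise variances equal $1$, and $\erel=0$.
A candidate evaluated $n$ times has variance $1/(1+n)$, so the variance reduction is submodular.
For fixed $i$, the right side of \eqref{eq:budget} is $O(\beta_{(i)}\log\beta_{(i)})$ uniformly in $c$.
Hence \eqref{eq:budget}, \eqref{eq:beta} and \eqref{eq:C2} can be met in all epochs not specified below by choosing $\beta_{(i)}$ large and increasing.

\paragraph{Without \eqref{eq:C1}.}
Take one candidate and $\eabs=25$, so that $h-c=25$.
Let $\db=1$, $\delta=1/2$, $r=1/10$, $\eta_{(1)}=30$, $\beta_{(1)}=900$, $\beta_{(2)}=9$ and $\beta_{(3)}\ge900$.
Then $C_1^*=C_2^*=0$, so $C_{(1)}=C_{(2)}=1$ satisfy \eqref{eq:budget}, \eqref{eq:beta} and \eqref{eq:C2}.
For $\epsilon=48$ we get $C_\epsilon=2$.
Iteration~1 ends epochs $1$ and $2$, and iteration~2 belongs to epoch~$3$.
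In both iterations $u_t-l_t\ge60/\sqrt3>25$, so no label is assigned.
As $25>\epsilon/2$, accuracy fails at cost $C_\epsilon$ with probability one.

\paragraph{Without \eqref{eq:C2}.}
Take two candidates, $\eabs=0$, $\db=8$, $\delta=1/4$ and $\eta_{(1)}=\beta_{(1)}^{1/2}/2$.
Then $C_1^*=6$, and the right side of \eqref{eq:budget} is $1-6\log4<0$.
We may choose $C_{(1)}=1/4$, for which \eqref{eq:beta} permits every $\beta_{(1)}>0$.
As $\beta_{(1)}\to0$, iteration~1 moves the candidate with the larger posterior mean to $H_1$ with probability tending to one.
Let $\lambda'$ be the candidate that was not evaluated.
The label is wrong when the observation and $c(\lambda_1)-c(\lambda')$ have opposite signs.
These centered Gaussians have correlation $1/2$, so this has probability $\arccos(1/2)/\pi=1/3>\delta$.
A wrong label is never revised.

\end{document}
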